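# Assessing non-sinusoidal periodicities: a short derivation of the false alarm probability by tilting the periodogram

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the false alarm probability formula of Baluev (2013) for non-linear periodograms. We obtain the upper bound valid at every level, its $\chi^2$ expansion with an exponentially smaller error, the Hermite form of that expansion, and the factor $1/2$ in the boundary term. The proof rests on one observation: at a high point of the noise field, the tangent plane nearly always lies above the entire graph. Two such points cannot have the same slope, so one change of variables in the parameter space bounds the probability from both sides.

No Rice formula, Euler characteristic or tube formula is needed. Boundaries and corners are treated together with the interior, and the number of observations plays no role. The formulae for the von Mises periodogram follow as a special case.

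## 1 Introduction

A peak of the Lomb (1976)–Scargle (1982) periodogram is judged by its false alarm probability (FAP), the chance that noise alone produces a higher peak. Baluev (2008) estimated this probability analytically for linear signal models. Baluev (2013, hereafter B13) treated signals with $n$ non-linear parameters. The main result of that work is, in brief,

$$
{\rm FAP}(z)\lesssim M(z)\simeq\Big(Az^{(n-1)/2}+\tfrac12A_{\rm boundary}\,z^{n/2-1}\Big)e^{-z},
$$

where $\lesssim$ denotes an upper bound that is also asymptotically exact. B13 deduces it from theorems of Azaïs & Delmas (2002). The extension of their boundary term to a non-constant gradient covariance is asserted there without a written proof.

Three routes to such results are known.

1. One computes two moments of the number of high local maxima by Rice formulae (Azaïs & Delmas 2002; see also Cheng 2023). This requires estimates for pairs of nearby maxima, including pairs on adjacent faces of the domain.
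2. One applies a weighted Rice formula to the global maximum, and then bounds the supremum of an auxiliary field with a singular denominator (Taylor, Takemura & Adler 2005; Azaïs & Wschebor 2008; recently Azaïs, Dalmao & De Castro 2026).
3. For $N$ observations, one computes the volume of a tube in the unit sphere of $\mathbb R^N$ (Hotelling 1939; Weyl 1939; Naiman 1990; Sun 1993; Takemura & Kuriki 2002). This requires a positive critical radius, the volume element of the tube in terms of second fundamental forms, and a passage from the sphere to Gaussian noise. The Hermite form comes from Weyl's curvature formula, and the remainder is a $\chi^2_N$ tail.

Here we replace this machinery by inequality (12) below, which concerns a single realization of the noise. Its proof adapts the contact-set argument of Alexandrov, Bakelman and Pucci (Gilbarg & Trudinger 1983, §9.1; cf. Cabré 2008). We have not seen that argument used for this problem.

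The remaining ingredients are borrowed. Averaging over a small window of slopes follows the counting device of Kac (1943). Regression on the height of the field is central to the second route, which is the closest earlier work. The polynomials we obtain are the known ones, so our contribution is the proof.

Section 2 fixes the setting. Section 3 states the result and bounds the FAP, Section 4 evaluates the coefficients, and Section 5 treats the two periodograms of B13.

## 2 The non-linear periodogram as a random field

Divide each observation by its known uncertainty, so that the noise $x$ is a standard Gaussian vector in $\mathbb R^N$. Let $t$ collect the $n\ge1$ signal parameters other than the amplitude. Project the signal template orthogonally to the linear base model, and normalize it to a unit vector $\psi(t)$. Adding the signal $K\psi(t)$ lowers $\chi^2/2$ by $K\eta-K^2/2$, where $\eta(t)=x\cdot\psi(t)$. Maximizing over $K\ge0$ gives

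$$
{\rm FAP}(z)=\Pr\Big\{\max_\Omega\eta>u\Big\},\qquad u=\sqrt{2z}>0, \tag{1}
$$

where $\Omega$ is the scanned domain. The regularity conditions, which B13 leaves implicit, are as follows.

**The domain.** Each parameter ranges over a line or a circle. The domain is a non-empty compact set $\Omega=\{t\in U:b_1(t)\le0,\dots,b_m(t)\le0\}$, with $U$ open and $b_i\in C^2(U)$. At each point of $\Omega$, the gradients of those $b_i$ that vanish there are linearly independent. This allows curved boundaries, edges and corners, and $\Omega$ need not be convex or connected.

**The field.** We use only that $\eta$ is a centred Gaussian field on $U$ with $C^2$ paths and unit variance, and that $G(t)={\rm Cov}\,\eta'(t)$ is non-singular on $\Omega$. Thus $N$ may be infinite.

Put $\rho_t(s)=\mathbb E\,\eta(t)\eta(s)$. We say that there are *no exact aliases* if $\rho_t(s)<1$ for all distinct $s,t\in\Omega$. We write $p_t$ for the density of $\eta'(t)$ and $\varphi$ for the standard normal density.

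## 3 Bounding the false alarm probability by tilting

### 3.1 Statement of the result

A *face* $F$ consists of the points of $\Omega$ at which $b_i=0$ exactly for $i$ in a given set $I$. It is a manifold of dimension $k=n-|I|$ with finite volume. The interior is the face with $I=\emptyset$. For a symmetric matrix, the subscript $F$ denotes the restriction of its quadratic form to the tangent space of $F$, in an orthonormal basis. Empty determinants equal 1.

An *outward normal* at $t\in F$ is a vector $y=\sum_{i\in I}\mu_ib_i'(t)$ with all $\mu_i\ge0$. To each pair $(t,y)$ we attach a Lagrange function, its slope and its negative tangential Hessian:

$$
L=\eta-\sum_{i\in I}\mu_ib_i,\qquad V=L'(t)=\eta'(t)-y,\qquad B=-L''(t)_F .
$$

Note that $L\ge\eta$ on $\Omega$, with equality on $F$.

The symbol $\int_{\mathcal P}$ means integration over all pairs. We integrate over $y$ with Lebesgue measure on the normal space, then over $t\in F$, and sum over the faces. Zero-dimensional integrals are sums. In the interior, simply $y=0$ and $L=\eta$.

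Let $\det_+B$ equal $\det B$ if $B$ is positive semidefinite, and 0 otherwise. This is a continuous function of $B$. Define

$$
M(z)=\int_{\mathcal P}p_t(y)\;\mathbb E\big[\mathbf 1\{\eta(t)>u\}\,{\det}_+B\;\big|\;\eta'(t)=y\big]=\tau(z)+M_{\rm boundary}(z), \tag{2}
$$

where $\tau$ is the contribution of the interior. These are the Rice integrals that B13 uses for interior maxima and for boundary maxima with an outward gradient. We shall not need to know that they count anything. Finally, put

$$
A=\frac1{2\pi^{(n+1)/2}}\int_\Omega\sqrt{\det G}\,dt,\qquad
A_{\rm boundary}=\frac1{2\pi^{n/2}}\sum_{\dim F=n-1}\int_F\sqrt{\det G_F}\,dt,
$$

and $P_k(z)=\Gamma(k/2)^{-1}\int_z^\infty x^{k/2-1}e^{-x}dx$.

**Theorem.** *For every $z>0$ we have ${\rm FAP}(z)\le M(z)$. There are constants $\delta>0$ and $a_j$ such that, as $z\to\infty$,*

$$
\tau(z)=\sum_{j=0}^{[n/2]}a_jP_{n+1-2j}(z)+O\big(e^{-(1+\delta)z}\big), \tag{3}
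$$

$$
\tau(z)=e^{-z}\big[Az^{(n-1)/2}+O(z^{(n-3)/2})\big], \tag{4}
$$

$$
M_{\rm boundary}(z)=e^{-z}\big[\tfrac12A_{\rm boundary}\,z^{n/2-1}+O(z^{(n-3)/2})\big]. \tag{5}
$$

*If $G$ is constant, the sum in (3) equals $Ae^{-z}H_{n-1}(\sqrt z)$, where $H_{n-1}$ is the monic Hermite polynomial for the weight $e^{-x^2}$. If there are no exact aliases, then*

$$
M(z)-{\rm FAP}(z)=O\big(e^{-(1+\delta)z}\big). \tag{6}
$$

The condition for (6) cannot be dropped: scanning every template twice doubles $M$ and leaves the FAP unchanged.

### 3.2 Basic properties of the field

Below, $s-t$ is any shortest displacement from $t$ to $s$. The letter $C$ denotes constants independent of the pair $(t,y)$, the level and the realization.

For $g\in C^2(U)$, let $\|g\|$ be the least number that bounds $|g|$, $|g'|$ and the operator norm of $g''$ on $\Omega$, and satisfies

$$
|g(s)-g(t)-g'(t)\cdot(s-t)|\le\|g\|\,|s-t|^2\qquad(s,t\in\Omega). \tag{7}
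$$

By Taylor's formula, this seminorm is at most a constant times the $C^2$ norm on a compact neighbourhood of $\Omega$. For some $\alpha>0$,

$$
\mathbb E\exp(\alpha\|\eta\|^2)<\infty. \tag{8}
$$

For finite $N$ this is immediate from $\|\eta\|\le C|x|$. In general it follows from the theorem of Fernique (1970): a centred Gaussian element $X$ of a separable Banach space has $\mathbb E\exp(\alpha\|X\|^2)<\infty$ for some $\alpha>0$. The same integrability permits differentiation under $\mathbb E$.

Differentiating $\mathbb E\eta^2=1$ twice shows that $\eta(t)$ is independent of $\eta'(t)$, that $\rho_t'(t)=0$, and that $\rho_t''(t)=-G(t)$. Hence there is $c>0$ such that all eigenvalues of $G$ are at least $c$ and

$$
\rho_t(s)\le1-c\,|s-t|^2 \tag{9}
$$

for all sufficiently close $s,t\in\Omega$. If there are no exact aliases, compactness lets us decrease $c$ so that (9) holds for all $s,t\in\Omega$.

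We also need that, *almost surely, every point of global maximum is isolated*. The argument is a standard one (cf. Kim & Pollard 1990). Fix $s\in\Omega$ and write $\eta=\eta(s)\rho_s+\xi$, with $\xi$ independent of $\eta(s)$. The convex function $a\mapsto\max_\Omega(a\rho_s+\xi)$ is differentiable outside a countable set, hence almost surely at $a=\eta(s)$. Its derivative there equals $\rho_s(t)$ for every maximizer $t$ of $\eta$. Let $s$ run over a countable dense set. By continuity, any two maximizers satisfy $\rho_s(t_1)=\rho_s(t_2)$ for all $s$. Taking $s=t_1$ gives $\rho_{t_1}(t_2)=1$, which (9) forbids for distinct close points.

### 3.3 Tilting a single realization

We use two facts of calculus.

- *Change of variables* (Evans & Gariepy 1992, §3.3). Let $V$ be a $C^1$ map from an $n$-manifold to $\mathbb R^n$, with absolute Jacobian $J$. For a Borel set $E$ and a Borel function $\kappa\ge0$, we have $\int_E\kappa(V)J\ge\int_{V(E)}\kappa$, with equality if $V$ is injective on $E$.
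- *Lagrange's multiplier rule.* At a local maximum of a $C^1$ function on $\Omega$, its gradient is an outward normal.

The map $(t,y)\mapsto V$ has absolute Jacobian $|\det B|$. To see this, use the coordinates $(t,\mu)$ over a face $F$. The vectors $\partial V/\partial\mu_i=-b_i'(t)$ are normal to $F$, and the volume they span is the factor that converts $d\mu$ to $dy$. The derivative along a tangent vector $e$ is $L''(t)e$, whose tangential part is $-Be$. So the Jacobian matrix is block triangular, and the claim follows.

Let $\kappa_\varepsilon$ be the uniform probability density on the ball $|v|<\varepsilon$ in $\mathbb R^n$.

**Every small slope occurs at least once.** Suppose that $\max\eta>u$ and that $t_*$ is an isolated maximizer. Take a small closed ball $D$ about $t_*$ containing no other maximizer. Let $t$ maximize the tilted function $\eta(s)-v\cdot(s-t_*)$ over $D\cap\Omega$. As $v\to0$, any such $t$ tends to $t_*$. So for all small $v$ it is interior to $D$ and has $\eta(t)>u$.

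By the multiplier rule, $y=\eta'(t)-v$ is an outward normal, and the pair $(t,y)$ has $V=v$. The function $L(s)-v\cdot(s-t_*)$ has zero gradient at $t$ and a local maximum there along the face of $t$. Hence $B\ge0$. Thus $V$ maps the pairs with $\eta(t)>u$ and $B\ge0$ onto a neighbourhood of 0, and for small $\varepsilon$

$$
\int_{\mathcal P}\mathbf 1\{\eta(t)>u\}\,{\det}_+B\;\kappa_\varepsilon(V)\ge1. \tag{10}
$$

**Among good pairs, every slope occurs at most once.** Suppose that there are no exact aliases. Put

$$
\ell=L-\eta(t)\rho_t,\qquad\text{so that}\quad\ell(t)=0,\quad\ell'(t)=V .
$$

Call a pair *good* if $\eta(t)>u$ and $\|\ell\|<cu$. For a good pair and any $s\ne t$ in $\Omega$, (7) and (9) give

$$
\begin{aligned}
\eta(s)\le L(s)&=\eta(t)\rho_t(s)+\ell(s)\\
&\le\eta(t)+V\cdot(s-t)-(cu-\|\ell\|)\,|s-t|^2\\
&<\eta(t)+V\cdot(s-t).
\end{aligned} \tag{11}
$$

If good pairs at distinct points $s$ and $t$ had the same $V$, adding their two inequalities (11) would give $0<0$. At a single point, $V$ determines $y$. So $V$ is injective on the good pairs of all faces taken together, and the integral of $|\det B|\,\kappa_\varepsilon(V)$ over them is at most $\int\kappa_\varepsilon=1$. If $\max\eta\le u$, there are no good pairs.

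Together with (10), this proves that almost surely, for every $\varepsilon>0$,

$$
\int_{\mathcal P}\mathbf 1\{\text{good}\}\,{\det}_+B\;\kappa_\varepsilon(V)
\;\le\;\mathbf 1\Big\{\max_\Omega\eta>u\Big\}\;\le\;
\liminf_{\varepsilon'\to0}\int_{\mathcal P}\mathbf 1\{\eta(t)>u\}\,{\det}_+B\;\kappa_{\varepsilon'}(V). \tag{12}
$$

Only the left inequality uses the absence of aliases.

### 3.4 Averaging over the noise

Fix a pair $(t,y)$. Linear regression gives

$$
\eta=\eta(t)\rho_t+\eta'(t)\cdot\gamma_t+w,\qquad\gamma_t(s)=G(t)^{-1}\,\mathbb E\,\eta'(t)\eta(s),
$$

where $\eta(t)$, $\eta'(t)$ and the centred Gaussian field $w$ are independent. Given $\eta(t)=r$ and $V=v$, the function $\ell$ and the matrix $B$ become

$$
\ell_v=w+(y+v)\cdot\gamma_t-\sum_{i\in I}\mu_ib_i,\qquad B=rG_F-\ell_v''(t)_F . \tag{13}
$$

In particular, $\ell_v$ does not involve $r$. By (8), $\rho_t$ and the components of $\gamma_t$ have uniformly bounded seminorms, so $\|w\|\le C\|\eta\|$. Linear independence of the $b_i'$ on the compact closure of $F$ gives $|\mu|\le C|y|$. Therefore

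$$
\|\ell_v\|\le C(\|\eta\|+|y|+|v|). \tag{14}
$$

Consider three weights, with $B$ taken from (13):

$$
\Phi_+={\det}_+B,\qquad\Phi_-=\mathbf 1\{\|\ell_v\|<cu\}\,{\det}_+B,\qquad\Phi_0=\det B .
$$

Each has modulus at most $C(1+r+\|\ell_v\|)^n$. For any of them, put

$$
R_v[\Phi]=\int_{\mathcal P}p_t(y+v)\int_u^\infty\varphi(r)\,\mathbb E\Phi\;dr .
$$

By Tonelli's theorem, the left and right integrals in (12), with window $\varepsilon$, have expectations $\int\kappa_\varepsilon(v)R_v[\Phi_-]\,dv$ and $\int\kappa_\varepsilon(v)R_v[\Phi_+]\,dv$.

For $|v|\le1$ we have $p_t(y+v)\le Ce^{-|y|^2/C}$. So (8), (14) and dominated convergence give $R_v[\Phi_+]\to R_0[\Phi_+]$ as $v\to0$. The weight $\Phi_-$ is non-negative and lower semicontinuous in $v$, so Fatou's lemma gives $\liminf_{v\to0}R_v[\Phi_-]\ge R_0[\Phi_-]$. Taking expectations in (12), with Fatou's lemma on the right, we obtain

$$
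R_0[\Phi_-]\le{\rm FAP}(z)\le R_0[\Phi_+]=M(z). \tag{15}
$$

The right inequality is the first claim of the theorem.

Now set $v=0$. If $\|\ell_0\|<cu$ and $r>u$, then $B$ is positive definite, and **the three weights coincide**. For any fixed $\beta>0$, two of them therefore differ by at most

$$
C(1+r+\|\ell_0\|)^n\,\mathbf 1\{\|\ell_0\|\ge cu\}\le C(1+r)^n\,e^{2\beta\|\ell_0\|^2}\,e^{-\beta c^2u^2}.
$$

By (8) and (14), $\int_{\mathcal P}p_t(y)\,\mathbb Ee^{2\beta\|\ell_0\|^2}$ is finite for small $\beta$. So, face by face, the three values of $R_0$ differ by at most

$$
Ce^{-2\beta c^2z}\int_u^\infty(1+r)^n\varphi(r)\,dr=O\big(e^{-(1+\delta)z}\big),\qquad\delta=\beta c^2 .
$$

With (15), this proves (6). It also shows that the contribution of a face $F$ to $M$ is

$$
\int_u^\infty Q_F(r)\varphi(r)\,dr+O\big(e^{-(1+\delta)z}\big),\qquad
Q_F(r)=\int_Fdt\int p_t(y)\,\mathbb E\det\big(rG_F-\ell_0''(t)_F\big)\,dy, \tag{16}
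$$

where $y$ runs over the outward normals. Each $Q_F$ is a polynomial of degree $\dim F$.

## 4 Evaluating the coefficients

### 4.1 Interior and boundary terms

The substitution $x=r^2/2$ gives

$$
(2\pi)^{-k/2}\int_u^\infty r^k\varphi(r)\,dr=\frac{\Gamma(\frac{k+1}2)}{2\pi^{(k+1)/2}}\,P_{k+1}(z)=\frac{z^{(k-1)/2}e^{-z}}{2\pi^{(k+1)/2}}\big[1+O(1/z)\big]. \tag{17}
$$

In the interior, $\ell_0=w$ has the same law as $-w$. So $Q_F$ contains only the powers $r^n,r^{n-2},\dots$, which proves (3). Its leading coefficient is

$$
\int_\Omega p_t(0)\det G\,dt=(2\pi)^{-n/2}\int_\Omega\sqrt{\det G}\,dt,
$$

which proves (4).

On a face of dimension $k=n-1$, the outward normals form a half-line. The integral of $p_t$ over the whole normal line is the density at zero of the tangential gradient, namely $(2\pi)^{-k/2}(\det G_F)^{-1/2}$. Since $p_t$ is even, the half-line carries exactly half of this, whether or not $G$ is constant. The leading coefficient of $Q_F$ is therefore $\frac12(2\pi)^{-k/2}\int_F\sqrt{\det G_F}\,dt$. All other monomials, from all boundary faces, have degree at most $n-2$. By (17), this proves (5).

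### 4.2 Assuming a constant matrix $G$

We use a classical cancellation (Adler 1981, ch. 5). Let subscripts denote derivatives at an interior point $t$.

Since $\mathbb E\eta_i\eta_j$ is constant, the array $\mathbb E\eta_{ik}\eta_j$ is antisymmetric in $i,j$. It is also symmetric in $i,k$, and so it vanishes. Hence $\gamma_t''(t)=0$ and $w''(t)=\eta''(t)+\eta(t)G$. Moreover,

$$
\mathbb E\eta_{ij}\eta_{kl}-\mathbb E\eta_{il}\eta_{kj}=\partial_l\,\mathbb E\eta_{ij}\eta_k-\partial_j\,\mathbb E\eta_{il}\eta_k=0 .
$$

The first equality is the product rule for smooth fields. For $C^2$ fields it holds in the sense of distributions, by mollifying $\eta$.

Let $D_{ij,kl}$ be the second derivative of the determinant with respect to the entries $ij$ and $kl$. It is antisymmetric in $j,l$, whereas $\mathbb E\eta_{ij}\eta_{kl}$ is symmetric in them. Gaussian integration by parts thus gives, for real $a$ and $\sigma>0$,

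$$
\frac d{d\sigma}\,\mathbb E\det(aG-\sqrt\sigma\,\eta'')=\frac12\sum_{i,j,k,l}\mathbb E[\eta_{ij}\eta_{kl}]\;\mathbb E\,D_{ij,kl}(aG-\sqrt\sigma\,\eta'')=0 .
$$

As $w$ is independent of $\eta(t)$, the polynomial $S(r)=\mathbb E\det(rG-w''(t))$ satisfies

$$
\mathbb E\,S(a+\eta(t))=\mathbb E\det(aG-\eta'')=a^n\det G .
$$

Averaging over a Gaussian shift preserves the leading term of a polynomial, so this identity determines $S$. The polynomial ${\rm He}_n=(-1)^n\varphi^{(n)}/\varphi$ satisfies $\mathbb E\,{\rm He}_n(a+\eta(t))=a^n$, as its generating function $e^{\theta r-\theta^2/2}$ shows. Hence $S=\det G\cdot{\rm He}_n$, and the sum in (3) equals

$$
(2\pi)^{-n/2}\sqrt{\det G}\;{\rm Vol}(\Omega)\;{\rm He}_{n-1}(u)\,\varphi(u)=Ae^{-z}H_{n-1}(\sqrt z).
$$

This completes the proof of the theorem. ∎

The remainder in (5) cannot be improved in general. For the unit disc with $G$ the identity, (16) gives $Q_F(r)=\sqrt{\pi/2}\,r+1$ on the boundary circle. So the relative size $1/z$ that B13 assigns to the neglected boundary term must be measured against $\tau$.

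## 5 Practical examples

Let the signal be $Kg(2\pi fT+\lambda)$, where $T$ is time, the phase $\lambda$ runs over a circle, and $0<f_{\min}\le f\le f_{\max}$. Put $W=(f_{\max}-f_{\min})T_{\rm eff}$, where $T_{\rm eff}^2$ is $4\pi$ times the weighted variance of the epochs.

We assume that the sampling meets the conditions of Section 2. They fail at $f=0$, where the template is constant in time. Scanning $(0,f_{\min}]$ as well adds at most the FAP of that band. This term does not depend on $f_{\max}$, and B13 discards terms of that kind.

Below, ${\rm FAP}\lesssim\ldots$ means that the upper bound $M$ has the displayed expansion. In the absence of exact aliases, the FAP itself has the same expansion.

To allow either sign of $K$, place two disjoint copies of $\Omega$ along the frequency axis, carrying $\eta$ and $-\eta$. The theorem applies with $M$ doubled. The condition for (6) becomes $|\rho_t(s)|<1$ for $s\ne t$.

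### 5.1 A signal of fixed shape

Here $n=2$. In the uniform phase coverage idealization of B13, $G$ is constant, with $G_{\lambda\lambda}=q$ and $\det G=\pi q^2T_{\rm eff}^2$. The number $q$ is the ratio of the mean squares of $g'$ and of the centred $g$. Thus $A=qW$.

On each of the two boundary circles, $\ell_0''(t)=w''(t)$ has mean zero. By (16), each circle contributes $\frac12\sqrt q\,e^{-z}$ up to the exponentially smaller error. For a field with this $G$ and for $K\ge0$,

$$
{\rm FAP}(z)\lesssim e^{-z}\big(qW\sqrt z+\sqrt q\,\big)+O\big(e^{-(1+\delta)z}\big).
$$

### 5.2 The von Mises signal

Take $g(x,\nu)=[e^{\nu\cos x}-I_0(\nu)]/\nu$, where $I_0$ is the modified Bessel function. This is smooth for all real $\nu$, with $g(x,0)=\cos x$. Now $t=(f,\lambda,\nu)$ and $\nu_{\min}\le\nu\le\nu_{\max}$. Define

$$
X(\nu)=\frac1{2\pi^2W}\int_0^\nu d\nu'\iint\sqrt{\det G}\;df\,d\lambda,\qquad
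Y(\nu)=\frac1{2\pi^{3/2}W}\iint\sqrt{\det G_{(f,\lambda)}}\;df\,d\lambda,
$$

where $G_{(f,\lambda)}$ is the $2\times2$ block of $G$ for $f$ and $\lambda$. Let $A_f$ be the part of $A_{\rm boundary}$ due to the two faces of fixed frequency. For $K\ge0$, formulae (4) and (5) give

$$
{\rm FAP}(z)\lesssim e^{-z}\Big\{W\big[X(\nu_{\max})-X(\nu_{\min})\big]z+\big(W[Y(\nu_{\min})+Y(\nu_{\max})]+A_f\big)\frac{\sqrt z}2+O(1)\Big\}.
$$

This is the formula of B13, where $A_f$ is omitted because it carries no factor $W$.

The case of $\nu_{\min}=0$ with either sign of $K$ is special. Since $g(x+\pi,-\nu)=-g(x,\nu)$, the maximum of $|\eta|$ over $0\le\nu\le\nu_{\max}$ equals the maximum of $\eta$ over $|\nu|\le\nu_{\max}$. In this larger domain, $\nu=0$ is not a boundary. The function $X$ is odd and $Y$ is even, so

$$
{\rm FAP}(z)\lesssim e^{-z}\Big\{2WX(\nu_{\max})\,z+\big[WY(\nu_{\max})+A_f\big]\sqrt z+O(1)\Big\},
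$$

with $A_f$ computed over $0\le\nu\le\nu_{\max}$. This recovers the refined bound of B13.

## 6 Conclusions

The false alarm probability formula for non-linear periodograms follows from two facts about slopes. Every small slope occurs near an isolated maximum, and no slope occurs at two good pairs. The second fact, a consequence of the Taylor estimate (11), does the work of the two-point estimates, the singular auxiliary field and the critical radius in the earlier proofs.

The error constants in (6) and (16) depend only on the domain, on $c$, and on the exponent and bound in (8), with no separate dependence on $N$. Like B13, we assert only that some $\delta>0$ exists. An explicit exponent in terms of a critical variance is given by Taylor et al. (2005).
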